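# How soft can prior knowledge be? Markov blanket discovery when every variable is semi-supervised

Claude

*Autonomous unpublished manuscript*

**Abstract** How accurately must we know the prevalences of partly observed variables in order to select features? When only the label is semi-supervised, Sechidis and Brown showed that a rough belief is enough. We answer the question when the features are semi-supervised too, and possibly all positive-unlabelled. The label follows a logistic model on at most $k$ of $d$ dependent binary features, with effects of size at least $\alpha$, and each prevalence is known to within $\gamma$. We prove that the sample size needed to recover the Markov blanket is

$$\alpha^{-\Theta(1)}\log d+(ek/D)^{\Theta(D)},\qquad D=\min\{k,\,1+\gamma/\alpha\}.$$

The upper bound is attained in time linear in $d$. Thus the blanket is identifiable with no prior knowledge, and the cost of the dimension does not depend on such knowledge. For large blankets, however, polynomially many samples suffice only when the prevalences are known to the order of the weakest effect.

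**Keywords** Semi-supervised · Positive unlabelled · Markov blanket · Prior knowledge · Sample complexity

## 1 Introduction

In many datasets a recorded one can be trusted, while a blank may hide either value. A patient's file lists some of the conditions the patient has, and rarely those that are absent. This affects the risk factors as much as the outcome.

Sechidis and Brown (2018) analysed the case where only the label is affected. They showed that replacing the missing labels by a constant gives a *surrogate* with the same conditional independences as the true label. "Exact" knowledge of the class probability quantifies the loss of power, and "soft" knowledge is enough to choose between the two surrogates. They left open the case where both features and labels are missing.

That case is different in kind, because conditioning on the surrogate of a feature does not control for the feature. Known prevalences can be used to correct the resulting bias, but they are seldom known exactly. This raises two questions.

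Q1. Searching: *Can we narrow a large set of features down to a few candidate blankets without prior knowledge?*

Q2. Deciding: *If our beliefs about the prevalences may be wrong by $\gamma$, how many samples does it take to find the blanket exactly?*

### 1.1 Summary of results

Let $k$ bound the size of the blanket and let $\alpha$ be the smallest effect. The answers are governed by

$$D=\min\{k,\ 1+\gamma/\alpha\},\qquad Q=(ek/D)^D .$$

**Results on searching.** With no prior knowledge, $O(\alpha^{-8}\log d)$ samples give a list of sets that contains the blanket. The length of the list does not depend on $d$ (Sect. 3).

**Results on deciding.** A further $(Q/\alpha)^{O(1)}$ samples identify the blanket (Sect. 4), and every procedure needs $Q^{\Omega(1)}$ samples (Sect. 5). For a blanket of $k$ effects of order $1/k$, this gives the following sample sizes.

| Error in the beliefs | Samples necessary and sufficient |
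|---|---|
| $\gamma=O(1/k)$ | $k^{\Theta(1)}\log d$ |
| $\gamma=k^{-a}$, $0<a<1$ | $k^{\Theta(1)}\log d+\exp\Theta(k^{1-a}\log k)$ |
| $\gamma$ constant, or no beliefs | $k^{\Theta(1)}\log d+\exp\Theta(k)$ |

## 2 Background

### 2.1 Markov blanket discovery

The features are $X=(X_1,\dots,X_d)\in\{0,1\}^d$ and the binary label is $Y=X_0$. The Markov blanket is the smallest set of features given which $Y$ is independent of the others (Pearl 1988). With $\sigma(t)=1/(1+e^{-t})$, we assume the following.

- **(A1)** $\Pr(Y=1\mid X)=\sigma(h+w\cdot X)$, where $|h|+\|w\|_1\le\lambda$. The support $B$ of $w$ has size at most $k$, and $|w_j|\ge\alpha$ on $B$.
- **(A2)** Given all the other features, each feature equals one with probability in $[\delta,1-\delta]$.

The blanket is then $B$, and we may assume $k\le\lambda/\alpha$. Apart from (A2), the distribution of the features is arbitrary and unknown.

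### 2.2 Semi-supervised features and labels

Each variable $X_j$, $0\le j\le d$, is recorded independently, with a probability that depends on its own value. This is the class-dependent (MAR-C) mechanism, applied to every variable. A one is recorded with unknown probability $c_j\in[c_*,1]$. A zero is recorded with an arbitrary probability, which is zero for positive-unlabelled data.

The surrogate $Z_j$ replaces a missing value by zero. Given $(X,Y)$, the $Z_j$ are therefore independent Bernoulli$(c_jX_j)$ variables.

**Definition 1** (*Soft prior knowledge*) Beliefs $\tilde\pi_0,\dots,\tilde\pi_d$ are *$\gamma$-accurate* if $|\tilde\pi_j-\Pr(X_j=1)|\le\gamma$ for every $j$. Exact knowledge is $\gamma=0$, and no knowledge is $\gamma=1$.

Let $N^*$ be the smallest number of independent records from which some procedure returns $B$ with probability at least $2/3$, for every instance and all $\gamma$-accurate beliefs. The procedure knows $k,\alpha,\gamma,\lambda,\delta,c_*$. Throughout, $C$ denotes a positive constant that depends only on $(\lambda,\delta,c_*)$ and may change from line to line.

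**Theorem 1** (The price of soft knowledge) *Fix $\lambda\ge3$, $c_*\le1/8$ and $\delta\le\delta_0$, where $\delta_0>0$ is an absolute constant. For all $0<\alpha\le1/2$, $1\le k\le\lambda/\alpha$, $d>k$ and $0\le\gamma\le1$,*

$$\frac1C\left(\alpha^{-2}\log d+Q^{1/C}\right)\ \le\ N^*\ \le\ \alpha^{-C}\log d+Q^{C}.$$

*The upper bound holds for all positive $\lambda,\delta,c_*$. It is attained by an algorithm that uses $\alpha^{-Ck}Nd+\alpha^{-Ck^2}N$ arithmetic operations on $N$ records.*

Sections 3 and 4 prove the upper bound, and Sect. 5 proves the lower bound.

### 2.3 Motivating the model and related work

Some restriction like (A1) is unavoidable.

**Proposition 1** (One interaction destroys identifiability) *If the logit may contain one pairwise interaction, then for every $\gamma\in(0,1/2]$ there are two models with different blankets, the same law of the records, and prevalences within $\gamma$ of each other.*

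*Proof* Let $X_2,X_3$ be independent fair coins. Given them, let $X_1$ have odds $o=((1+\gamma)^{1+X_2+X_3}-1)/\gamma\in[1,5]$. Set
$$\Pr(Y=1\mid X)=\tfrac12+\tfrac18(1-X_1)(1+\gamma)^{X_2}.$$
Obtain $X_1'$ from $X_1$ by turning a one into a zero with probability $\gamma$. Since $\Pr(X_1=0\mid X_1'=0,X_2,X_3)=1/(1+\gamma o)$,
$$\Pr(Y=1\mid X_1',X_2,X_3)=\tfrac12+\tfrac18(1-X_1')(1+\gamma)^{-1-X_3}.$$
The two blankets are $\{1,2\}$ and $\{1,3\}$. The positive-unlabelled records have the same law when $X_1$ is reported at rate $1-\gamma$ and $X_1'$ at rate one. □

The closest earlier work either knows the rates or restricts the dependence structure. Sechidis et al. (2017) use prior knowledge of prevalences to correct the mutual information of under-reported variables. Song and Raskutti (2020) select variables in a logistic model with a positive-unlabelled response and fully observed features.

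Loh and Wainwright (2012) treat sparse linear regression with a known or estimable corruption of the covariates. Ray Choudhury et al. (2026) study logistic regression with missing covariates under weak distributional assumptions. Goel et al. (2019) learn Ising models under failures whose rates are known or can be read off the data. Katiyar et al. (2020) allow unknown flip rates on trees. Molinari (2008) uses partial knowledge of misclassification rates for partial identification.

We know of no earlier result that determines the sample size as a function of the accuracy of the prior knowledge.

Our statistics use the interaction screening weights of Vuffray et al. (2016) and the unbiased product estimator of Goel et al. (2019). The division into growing and shrinking follows IAMB (Tsamardinos and Aliferis 2003). Bounding a greedy search by a potential function goes back, in this context, to Bresler (2015).

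## 3 Searching without prior knowledge

The surrogate of an *irrelevant* feature is a harmless regressor, whatever its reporting rate. Only the rates of relevant features matter, and there are few enough of these to guess.

A *guess* consists of a set $U$ of features, weights $(w_j')_{j\in U}$ with $\|w'\|_1\le\lambda$, and rates $c_j'\in[c_*,1]$ for $j\in U\cup\{0\}$. All values lie on a grid of mesh $\alpha^3/C$. A guess defines

$$W_1=\frac{Z_0}{c_0'}\prod_{j\in U}\Big(1+(e^{-w_j'}-1)\frac{Z_j}{c_j'}\Big),\qquad W_0=1-\frac{Z_0}{c_0'}.$$

When the guess is correct, these weights remove the effect of $U$ on the label. Put $\Lambda=\lambda/c_*$ and $\mathcal V_U=\{\pm\Lambda\}\cup\{\pm\Lambda Z_j:j\ge1,\ j\notin U\}$.

**Algorithm 1** (Growing) Start from all guesses with $U=\emptyset$. Process every guess with $|U|<k$ as follows.

1. Set $f=0$ and $\eta=\alpha^2/C$.
2. Repeat $\lceil C\alpha^{-4}\rceil$ times: choose $u\in\mathcal V_U$ to maximise the sample mean of $(W_1-(W_0+W_1)\sigma(f))\,u$, and replace $f$ by $(1-\eta)f+\eta u$.
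3. For each feature $j$ chosen in step 2, create all guesses on $U\cup\{j\}$ that extend the present one.

Return the list $\mathcal L$ of all sets $U$ encountered.

Step 2 is the method of Frank and Wolfe (1956) for a weighted logistic loss.

**Theorem 2** (A short list needs no priors) *With suitable constants and $N=\lceil C\alpha^{-8}\log d\rceil$ records, $B\in\mathcal L$ with probability at least $5/6$. Moreover $|\mathcal L|\le\alpha^{-Ck}$, and the running time is at most $\alpha^{-Ck}Nd$.*

*Proof* See Appendix A.1. □

## 4 Deciding with soft prior knowledge

### 4.1 Low-order checks

A *candidate* consists of a set $U$ with $|U|\le k$, parameters $(h',w')$ with $w'$ supported in $U$ and $|h'|+\|w'\|_1\le\lambda$, and rates $c_j'\in[c_*,1]$ for $j\in U\cup\{0\}$.

For a set $S$ of features, write $Z^S=\prod_{j\in S}Z_j$ and $w'(S)=\sum_{j\in S}w_j'$. Define

$$\psi_S=Z^S\left[1-\frac{Z_0}{c_0'}\left(1+e^{-h'-w'(S)}\prod_{j\in U\setminus S}\Big(1+(e^{-w_j'}-1)\frac{Z_j}{c_j'}\Big)\right)\right].$$

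We have $|\psi_S|\le C$. At the true parameters $\mathbb E\psi_S=0$, because $1/\sigma(t)=1+e^{-t}$.

A wrong candidate can compensate for a missing feature by misjudging the rates of other features. The next theorem shows that this compensation cannot survive all checks of order $O(D)$. Put $K=e^\lambda/\delta$ and $\Gamma=2(K+1)(\gamma+\alpha)$.

**Theorem 3** (Checks of order $D$ suffice) *There are constants $C_1,C_2$ for which the following holds, with $M=\lceil C_1D\rceil$ and $\varepsilon=\alpha Q^{-C_2}$. Suppose a candidate satisfies*

- *$|1-c_j/c_j'|\le\Gamma$ for all $j\in U\cup\{0\}$, and*
- *$|\mathbb E\psi_S|\le2\varepsilon$ for all $S\subseteq B\cup U$ with $|S|\le M$.*

*Then $B\subseteq U$.*

*Proof* See Appendix A.2. □

The idea is as follows. If two different models explain the same data, passing from one to the other is a reweighting that shifts the odds of some feature by at least a constant multiple of $\alpha$. Repeating it $O(1/\alpha)$ times would take these odds outside the range allowed by (A2). The main work is to show that all these reweightings are visible to polynomials of degree $O(D)$.

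### 4.2 The shrinking procedure

**Algorithm 2** (Shrinking) Take fresh records, and let $U^*$ be the union of the sets in $\mathcal L$. Consider every candidate with $U\in\mathcal L$ and with parameters on a grid of mesh $\varepsilon^2$. Writing bars for sample means, accept it if

1. $|\bar Z_j/c_j'-\tilde\pi_j|\le\gamma+\alpha$ for all $j\in U\cup\{0\}$, and
2. $|\bar\psi_S|\le\varepsilon$ for all $S\subseteq U^*$ with $|S|\le M$.

Return a smallest $U$ that has an accepted candidate.

*Proof of the upper bound in Theorem 1* Assume $B\in\mathcal L$. Since $Q\ge e$, increasing $C_2$ makes $\varepsilon/\alpha$ as small as we wish. Since $Q\le e^k$, there are at most $\alpha^{-Ck^2}$ sample means to compute. By Hoeffding's inequality, with
$$C\varepsilon^{-2}k^2\log(1/\alpha)\le\alpha^{-C}+Q^C$$
records, all of them are within $\varepsilon/2$ of their expectations with probability at least $5/6$.

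Round the true parameters to the grid, rounding $h$ and $w$ towards zero. This changes each $\psi_S$ by at most $Ck\varepsilon^2\le\varepsilon/2$, so the resulting candidate with $U=B$ passes both checks.

Every prevalence is at least $1/(K+1)$. Hence check 1 forces $|1-c_j/c_j'|\le\Gamma$ for every accepted candidate, and check 2 forces $|\mathbb E\psi_S|\le2\varepsilon$. By Theorem 3 every accepted set contains $B$, so the output is $B$. Adding the costs in Theorem 2 completes the proof. □

## 5 The price of soft knowledge cannot be avoided

**Theorem 4** (Lower bound) *Under the conditions of Theorem 1, $N^*\ge(\alpha^{-2}\log d+Q^{1/C})/C$. This holds even when the label is fully observed.*

*Proof* See Appendix A.3. □

In the hard instances, the blanket is a known block of features together with one of two further features. These two are fully observed. All the difficulty comes from uncertainty about the prevalences in the block.

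**Corollary 1** (When is soft knowledge enough?) *Let $\alpha\to0$ with $k\ge\alpha^{-a}$ for some fixed $a>0$. The bound $N^*\le\alpha^{-O(1)}\log d$ holds for all $d>k$ if and only if $\gamma=O(\alpha)$.*

*Proof* The function $D\log(ek/D)$ increases on $[1,k]$, and $\log k\asymp\log(1/\alpha)$. So $\log Q=O(\log(1/\alpha))$ exactly when $D$ is bounded. □

## 6 Conclusions and future work

### 6.1 Summary of contributions

We determined, up to constants in the exponents, the cost of Markov blanket discovery in a logistic model where every variable is semi-supervised. The search among many features needs no prior knowledge. The final decision costs $Q^{\Theta(1)}$, which moves from polynomial to exponential as the error in the prevalences grows past the weakest effect.

### 6.2 Future work

**Practical procedures** We have not optimised the exponents, and the running time grows quickly with $k$. A running time polynomial in the optimal sample size remains open.

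**Other links** Proposition 1 rules out unrestricted interactions. We do not know whether Theorem 1 extends to an unknown monotone link.

## A Proofs

Call a measure on a cube *$K$-smooth* if flipping one coordinate changes the mass of a point by a factor of at most $K$. By (A1) and (A2), the law of $(X,Y)$ is $K$-smooth with $K=e^\lambda/\delta$. Its marginals and conditionals inherit this property.

### A.1 Theorem 2

Fix a rounding of the true parameters to the grid, with weights rounded towards zero. It suffices to show that, for every $U\subsetneq B$, step 2 run with the rounded guess chooses a feature of $V=B\setminus U$. Induction on $|U|$ then gives $B\in\mathcal L$.

Let $W_0^\circ,W_1^\circ$ be the weights at the unrounded values, and put $L=h+\sum_{j\in V}w_jX_j$. For any function $F$ of the pairs $(X_j,Z_j)$ with $j\notin U\cup\{0\}$,

$$\mathbb E[W_0^\circ F]=\mathbb E[(1-Y)F],\qquad \mathbb E[W_1^\circ F]=\mathbb E[Ye^{-w_U\cdot X_U}F]=\mathbb E[(1-Y)e^LF].$$

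Write $\langle F\rangle=\mathbb E[(1-Y)(1+e^L)F]$. For $F\ge0$ this is within a factor $C$ of $\mathbb EF$. The population score of $u$ at the unrounded values is $\langle(\sigma(L)-\sigma(f))u\rangle$.

Suppose that $f$ involves no feature of $V$. The function $\tilde L=h+\sum_{j\in V}w_jZ_j/c_j$ lies in the convex hull of $\mathcal V_U$. Averaging over $Z_V$ and using $|f|,|L|\le\Lambda$ gives

$$\langle(\sigma(L)-\sigma(f))(\tilde L-f)\rangle=\langle(\sigma(L)-\sigma(f))(L-f)\rangle\ge\frac{\mathbb E(L-f)^2}{C}\ge\kappa\alpha^2$$

for a constant $\kappa>0$. For the last step, take $j\in V$ and condition on the other features and their surrogates. This fixes $f$ and leaves $X_j$ with variance at least $\delta(1-\delta)$.

If all sample scores are within $\kappa\alpha^2/4$ of these population scores, the chosen $u$ satisfies
$$\langle(\sigma(L)-\sigma(f))(u-f)\rangle\ge\kappa\alpha^2/2.$$
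The loss $\langle\log(1+e^f)-\sigma(L)f\rangle$ then falls by at least $\eta\kappa\alpha^2/2-C\eta^2\ge\alpha^4/C$. The loss is bounded in absolute value by $C$, so a feature of $V$ is chosen within $C\alpha^{-4}$ rounds.

It remains to control the scores. Rounding changes them by at most a constant times $k$ times the mesh, which we make smaller than $\kappa\alpha^2/8$. There are at most $2^k(2d+2)^{C\alpha^{-4}}$ possible triples $(U,f,u)$, and all summands are bounded by $C$. Hoeffding's inequality and a union bound give accuracy $\kappa\alpha^2/8$ from $C\alpha^{-8}\log d$ records.

Finally, the search tree has depth $k$ and branching at most $\alpha^{-C}$, and each node costs $C\alpha^{-4}Nd$ operations. □

### A.2 Theorem 3

Suppose that $b_0\in B\setminus U$. We work on $I=B\cup U$ and identify $x\in\{0,1\}^I$ with its set of ones. Let $\mu(x)=\Pr(X_I=x,Y=1)$ and $\mu[f]=\sum_x\mu(x)f(x)$. Put

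$$r=c_0/c_0',\qquad v=w'-w,\qquad s_j=(1-e^{-w_j'})(1-c_j/c_j'),$$

with $s_j=0$ outside $U$. Define

$$\Phi(x)=\frac{e^{h'-h+v\cdot x}+(1-r)e^{h'+w'\cdot x}}{r},\qquad \mathcal Tf(x)=\sum_{J\subseteq x}s^Jf(x\setminus J),\qquad \mathcal E(f)=\mu[\Phi f-\mathcal Tf].$$

On product functions, $\mathcal T$ acts on each coordinate separately. It fixes the factor $x_j$ and sends the factor $\zeta_j^{x_j}$ to $(\zeta_j+s_j)^{x_j}$. We also have
$$\Pr(X_I=x)=\mu(x)(1+e^{-h-w\cdot x}),\qquad 1+(e^{-w_j'}-1)c_j/c_j'=e^{-w_j'}+s_j.$$
Therefore

$$\mathbb E\psi_S=c^S\,r\,e^{-h'}\,\mathcal E(x^Se^{-w'\cdot x}).$$

**Step 0: conditioning on ones.** For a set $T\subseteq I$, use only the checks with $S\supseteq T$. These are checks of the same form on $I\setminus T$, with $\mu$ conditioned on $x_T=1$ and with $w(T),w'(T)$ absorbed into the intercepts. The conditioning event has mass at least $(K+1)^{-|T|-1}$.

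From now on $\mu$ is this conditional probability measure, which is $K$-smooth. Let $\|P\|$ be the sum of the absolute coefficients of a multilinear polynomial $P$. This norm is submultiplicative on the cube. Our hypothesis gives

$$|\mathcal E(Pe^{-w'\cdot x})|\le\varepsilon_1\|P\|\quad\text{if }\deg P\le M-|T|,\qquad\text{where }\varepsilon_1=C^M\varepsilon.\tag{1}$$

If $D=k$, take $T=I\setminus\{b_0\}$ and $M\ge2k$. On the one remaining coordinate $w'=s=0$, so (1) puts both values of $\Phi$ within $C\varepsilon_1$ of one. These values differ by at least $\alpha/C$. Since $Q=e^k$, this is a contradiction for large $C_2$.

So assume $D=1+\gamma/\alpha$, which gives $\Gamma=2(K+1)\alpha D$. For a small constant $\tau$, take $T=\{j:|w_j'|>\tau/D\}$. Then $|T|\le\lambda D/\tau$ and $b_0\notin T$. Let $b$ maximise $|v_j|$ outside $T$, and put $\beta=|v_b|\in[\alpha,2\lambda]$. On the remaining coordinates,

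$$\Gamma\le C\min\{1,\beta D\},\qquad |s_j|\le C\Gamma|w_j'|\le C\tau\beta,\qquad\|s\|_1\le C\Gamma.\tag{2}$$

We will choose constants in the order $A,A',\tau$, then an integer $q$ of order $D$, then $C_1$, and finally $C_2$. Below, $C$ depends on none of these, and $C'$ may depend on $A$ and $A'$ only. Because $Q=e^D(k/D)^D$, the last two choices allow us to assume

$$M\ge|T|+2q,\qquad \varepsilon_1(Ck/D)^{2q}\le\beta e^{-2q}.\tag{3}$$

**Step 1: the two logits are close with high probability.** We have $\mathcal E(f)=\mu[\rho f]$, where

$$\rho(x)=\Phi(x)-\sum_{J\cap x=\emptyset}s^J\,\frac{\mu(x\cup J)}{\mu(x)}.$$

By smoothness, the sum differs from one by at most $e^{K\|s\|_1}-1\le C\Gamma$. Define

$$y(x)=\frac{h'-h+\sum_{j\ne b}v_jx_j}{\beta D}.$$

Then $\rho=e^{\beta Dy}-1+O(\beta D)$ and $|\beta Dy|\le2\lambda$. Hence

$$|\rho|\le C\beta D(1+|y|),\qquad\text{and}\qquad \rho y\ge\beta Dy^2/C\ \text{ whenever }|y|\ge C.\tag{4}$$

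By (1) with $P=1$, the function $y$ cannot be everywhere above $C$, or everywhere below $-C$. It has at most $2k$ nonconstant coefficients, each at most $1/D$ in absolute value. Thus $\|y\|\le Ck/D$.

By (4), pointwise,
$$\rho\,y^{2q-1}e^{-w'\cdot x}\ge\beta D\,(y^{2q}/C-C^{2q}).$$
Taking $P=y^{2q-1}$ in (1) and using (3), we get $\mu[y^{2q}]\le C^{2q}$. So there is a constant $L\ge1$, depending only on $(\lambda,\delta,c_*)$, with

$$\mu[(y/L)^{2q}]\le e^{-2q}.\tag{5}$$

Let $G=\{|y|\le L\}$. This event does not involve $x_b$, and $\mu(G^c)\le e^{-2q}$.

**Step 2: from polynomials to exponential weights.** Call $\zeta=(\zeta_j)_{j\ne b}$ *admissible* if

$$\zeta_j=e^{tv_j+\xi_j},\qquad |t|\le A/\beta,\qquad|\xi_j|\le A'D|w_j'|.$$

For such a vector, and for $\chi\in\{x_b,\,1-x_b\}$, let $f=\chi\,e^{t\beta Dy+\xi\cdot x}$. This is a positive multiple of $\chi\zeta^x$, where $\zeta^x=\prod_{j\neq b}\zeta_j^{x_j}$.

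Put $u=t\beta Dy+\xi\cdot x+w'\cdot x$ and $P=\chi\sum_{i<2q}u^i/i!$. We have $|u|\le C'D(1+|y|)$ and $\|u\|\le C'k$. Consequently:

- $\deg P\le2q$ and $\|P\|\le(k/D)^{2q}e^{C'D}$;
- on $G$, $|\chi e^u-P|\le\sum_{i\ge2q}(C'D)^i/i!\le e^{C'D-2q}$;
- outside $G$, $|\rho P|\le\beta e^{C'D}(y/L)^{2q}$.

Combining these bounds with (1) and (3)–(5) yields $|\mathcal E(f1_G)|\le\beta e^{C'D-2q}$.

Next we move $1_G$ outside $\mathcal T$. The difference $\mu[\mathcal T(f1_G)-1_G\mathcal Tf]$ is a sum over nonempty $J$, and over those $x\supseteq J$ for which exactly one of $x$ and $x\setminus J$ lies in $G$. These $x$ have total mass at most $2K^{|J|}e^{-2q}$, and they satisfy $f(x\setminus J)\le e^{C'D+A|J|}$. By (2), the difference is at most

$$2e^{C'D-2q}\big(e^{Ke^A\|s\|_1}-1\big)\le\beta e^{C'D-2q}.$$

Also $\mu[1_G(1-x_b)e^{t\beta Dy+\xi\cdot x}]\ge e^{-C'D}$. Define
$$F_i(\zeta)=\mu[1_G\,1\{x_b=i\}\,\zeta^x].$$
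Choosing $q$ to be a large enough multiple of $D$, we obtain, for every admissible $\zeta$,

$$\big|\mu\big[1_G\big(\Phi\chi\zeta^x-\mathcal T(\chi\zeta^x)\big)\big]\big|\le\tau\beta F_0(\zeta).\tag{6}$$

**Step 3: a drift in the odds of $x_b$.** Let $R=F_1/F_0$. By smoothness, $1/K\le R\le K$ at every positive vector. Take an admissible $\zeta$ with $\zeta+s>0$, and set

$$\zeta^{(1)}=\zeta+s,\qquad\zeta^{(2)}=e^v\zeta,\qquad\zeta^{(3)}=e^{w'}\zeta,\qquad R_i=R(\zeta^{(i)}),$$

with coordinatewise operations. Put

$$p_1=\frac{F_0(\zeta^{(1)})}{F_0(\zeta)},\qquad p_2=\frac{e^{h'-h}F_0(\zeta^{(2)})}{rF_0(\zeta)},\qquad p_3=\frac{(1-r)e^{h'}F_0(\zeta^{(3)})}{rF_0(\zeta)}.$$

The two cases of (6) read

$$p_1R_1=p_2R_2e^{v_b}+p_3R_3e^{w_b'}+O(\tau\beta),\qquad p_1(1+s_bR_1)=p_2+p_3+O(\tau\beta).$$

Since $\|v\|_1$ and $\|w'\|_1$ are at most $2\lambda$, we have $1/C\le p_2\le C$ and $|p_3|\le C\Gamma$. For small $\tau$, the second equation gives $0<p_1\le C$. By (2), replacing $e^{w_b'}$ and $1+s_bR_1$ by one costs $O(\tau\beta)$.

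Let $\Delta=p_2R_2(e^{v_b}-1)$. It has the sign of $v_b$, and $|\Delta|\ge\beta/C$. We get

$$p_2(R_2-R_1)+p_3(R_3-R_1)=-\Delta+O(\tau\beta),\tag{7}$$

$$p_1(R_1-R_2)-p_3(R_3-R_2)=\Delta+O(\tau\beta).\tag{8}$$

The implied constants do not depend on $A$ or $A'$.

If $r\le1$, then $p_3\ge0$ and we use (7). We regard $\zeta^{(1)}$ as the current point, and call the move to $\zeta^{(2)}$ *short*. If $r>1$, then $p_3<0$ and we use (8). The current point is then $\zeta^{(2)}$, and the short move goes to $\zeta^{(1)}$. In both cases we call the move to $\zeta^{(3)}$ *long*.

For small $\tau$, it follows that there is a direction, determined by $r$ and the sign of $v_b$ alone, with the following property. Either the short move shifts $R$ in that direction by at least $\beta/C$, or the long move shifts it in that direction by at least $\beta/(C\Gamma)$.

**Step 4: the contradiction.** Start at $(1,\dots,1)$ and repeatedly make such a move. Since $R$ is bounded, there can be at most $C/\beta$ moves in total, of which at most $C\Gamma/\beta\le CD$ are long. Choose $A$ so that $A/\beta$ exceeds the bound on the total by two.

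We claim that another move is always available. A move, including the passage through its auxiliary point $\zeta$, uses at most one multiplication by $e^{\pm v}$ and one addition of $\pm s$. A long move also uses one multiplication by $e^{w'}$.

The multiplications by $e^{\pm v}$ keep $|t|\le A/\beta$. As long as $\|\xi\|_\infty\le1$, all coordinates are at least $e^{-A-1}$. For small $\tau$, adding $\pm s_j$ then preserves positivity and changes $\xi_j$ by at most $Ce^A\Gamma|w_j'|$. Therefore, up to and including the next move,

$$|\xi_j|\le\big(CAe^A\Gamma/\beta+CD\big)|w_j'|\le A'D|w_j'|$$

for a constant $A'$ determined by $A$. Taking $\tau\le1/A'$ keeps $\|\xi\|_\infty\le1$ and closes the induction.

All the required points are thus admissible, and the walk never stops. This contradicts the bound on the number of moves. □

### A.3 Theorem 4

**The dimension term.** Take uniform features, full observation, and the $d$ models with logit $\alpha X_j$. They have the same prevalences, and their pairwise Kullback–Leibler divergences are $O(\alpha^2)$. Fano's inequality, or the two-point bound when $d$ is small, gives $N^*\ge\alpha^{-2}\log d/C$.

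Let $n=2\nu$ be the largest even integer that is at most $\min\{k-1,1/\alpha\}$, and put
$$H=\min\{\gamma/(4\alpha),\ \nu/100\}.$$
Note that $k\le C(\nu+1)$. If $H$ is below any fixed absolute constant, then $D\le C$ and $Q\le\alpha^{-C}$, so the dimension term suffices.

We may therefore assume that $H$ is large. Then $D/C\le H\le D$, and it is enough to construct two instances with different blankets and common beliefs whose records are at total variation distance at most

$$C\exp\big(-H\log(e\nu/H)/C\big).\tag{9}$$

All constants from here on are absolute. We match moments and then bound a generating function on a circle, as in work on population recovery (Polyanskiy et al. 2017).

**Step 1: two models.** There is an exchangeable block of $n$ features with sum $s$, and two more features with values $a,b$. All other features are independent fair coins. Put

$$\omega=1/n,\qquad z=H/\nu,\qquad\phi=\frac{z(1-e^{-\alpha})}{e^\omega-1}\le2H\alpha\le\gamma/2.$$

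To *thin* the block is to turn each of its ones into a zero, independently with probability $\phi$.

Model $\mathsf P$ gives the event $\{Y=0,a,b,s\}$ a mass $g_{ab}(s)$, to be chosen, and has logit $\alpha a+(\omega+\alpha)s$. On $\{Y=0\}$, model $\mathsf P'$ is the thinning of $\mathsf P$, and its logit is $\alpha\nu+\alpha b+\omega s$. Both logits satisfy (A1) with $\lambda=3$, and their supports differ. We normalise at the end.

Fix $(a,b)$, write $g=g_{ab}$, and let $m=\nu+b-a$. We identify a sequence $f(s)$ with its generating function $f[\zeta]=\sum_sf(s)\zeta^s$.

The thinning of $\mathsf P$ agrees with $\mathsf P'$ on $\{Y=0\}$. On $\{Y=1\}$, their generating functions in a variable $\zeta'$ differ by $e^{\alpha a}\mathcal Dg(\zeta)$, where $\zeta=\phi+(1-\phi)\zeta'$ and

$$\mathcal Df(\zeta)=f[e^{\omega+\alpha}\zeta]-e^{\alpha m}f[e^\omega\zeta-z(1-e^{-\alpha})].$$

Let $p_l$ be the binomial law with $p_l[\zeta]=((\zeta+z)/(1+z))^l$. Substitution gives

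$$\mathcal Dp_{m+i}=(1-e^{-\alpha i})\,u^{m+i},\qquad u=\frac{e^{\omega+\alpha}\zeta+z}{1+z}.\tag{10}$$

So $g=p_m$ would make the two models indistinguishable, but it violates (A2). We will repair it and then cancel the low-order moments of the error.

For $0\le s\le n$ and $|\zeta|\ge1/2$,

$$|\mathcal D\zeta^s|=|e^{\omega+\alpha}\zeta|^s\left|1-e^{\alpha(m-s)}\Big(1-\frac{z(1-e^{-\alpha})}{e^\omega\zeta}\Big)^s\right|\le C\alpha\,(|s-\nu|+H)\,|\zeta|^s.$$

Define $\|f\|_\theta=\sum_s|f(s)|e^{\theta|s-\nu|}$. For fixed $\theta>0$ and $1/2\le|\zeta|\le e^{\theta/2}$, it follows that

$$|\mathcal Df(\zeta)|\le C_\theta\,\alpha H\,\|f\|_\theta\max\{|\zeta|,e^{-\theta/2}\}^\nu.\tag{11}$$

**Step 2: restoring smoothness.** Let $W=\{s:H/2\le\nu-s\le2H\}$, and consider $\nu-1\le l\le\nu+H/10$. Under $p_l$, the variable $l-s$ is binomial with mean in $[0.98H,1.01H]$.

By Chernoff's bound, the complement of $W$ together with its two endpoints has mass at most $e^{-4\theta_1H}$, for an absolute $\theta_1>0$. Also $\|p_l\|_{2\theta}\le e^{C\theta H}$ for $\theta\le1$. By Cauchy–Schwarz, we can fix $\theta\le\min\{\theta_1/16,1/10\}$ so that the restriction of $p_l$ to that set has $\theta$-norm at most $e^{-\theta_1H}$.

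On $W$, both of the ratios
$$\frac{p_l(s+1)}{p_l(s)}=\frac{l-s}{(s+1)z},\qquad\frac{p_{l+1}(s)}{p_l(s)}=\frac{(l+1)z}{(l+1-s)(1+z)}$$
lie in $[1/4,4]$.

Set $\hat g=p_m$ on $W$. For the other $s\in\{0,\dots,n\}$, with nearest endpoint $s^*$, set

$$\hat g(s)=p_m(s^*)\,2^{-|s-s^*|}\binom ns\Big/\binom n{s^*}.$$

The ratio of binomial coefficients here is at most $1.1^{|s-s^*|}$, so $\|\hat g-p_m\|_\theta\le Ce^{-\theta_1H}$. Consecutive binomial coefficients on $W$ also differ by a factor of at most $1.1$. Hence the mass $\hat g(s)/\binom ns$ of a single configuration changes by a bounded factor when $s$, $a$ or $b$ changes by one.

**Step 3: cancelling moments.** Consider the disc $|\zeta-1|\le r_0$, where $r_0\le\theta/4$. On it $u/\zeta=1+O(1/\nu+zr_0)$, so
$$|u|^{m+1}\ge|\zeta|^\nu e^{-C(1+r_0H)}.$$
Fix $r_0$ small. By (11), every $f$ with $\|f\|_\theta\le Ce^{-\theta_1H}$ satisfies $|\mathcal Df/u^{m+1}|\le\alpha e^{-\theta_1H/2}$ on the disc.

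Let $J=\lfloor\theta_2H\rfloor$, where $\theta_2\le\min\{\theta_1/10,1/20\}$ is a small constant. Let $\Pi f$ be the Taylor polynomial of degree less than $J$ of $\mathcal Df/u^{m+1}$ at $\zeta=1$, written as a real vector in the basis $1,u,\dots,u^{J-1}$. As an affine function of $u$, $\zeta-1$ has coefficients whose absolute values sum to at most $3$. For $f$ as above, Cauchy's estimates give

$$\|\Pi f\|_1\le\alpha e^{-\theta_1H/2}\,J\,(3/r_0)^J\le\alpha e^{-\theta_1H/4}.$$

We look for $g=\hat g+\sum_{i=1}^Jy_i\,p_{m+i}1_W$ with $\Pi g=0$. By (10), this is the linear system

$$\sum_{i=1}^Jy_i\Big[(1-e^{-\alpha i})u^{i-1}-\Pi(p_{m+i}1_{W^c})\Big]=-\Pi(\hat g-p_m).$$

Its matrix is a diagonal matrix with entries at least $\alpha/2$, plus a matrix of $\ell_1$ operator norm at most $\alpha e^{-\theta_1H/4}\le\alpha/4$. So there is a real solution with $\|y\|_1\le4e^{-\theta_1H/4}$.

On $W$ the correction is at most $4^J\|y\|_1p_m\le p_m/2$ in absolute value. Thus $\hat g/2\le g\le3\hat g/2$ everywhere. Also
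$$\|g-p_m\|_\theta\le Ce^{-\theta_1H}+\|y\|_1e^{2\theta H}\le Ce^{-\theta_1H/8}.$$
The polynomial $\mathcal Dg=\mathcal D(g-p_m)$ vanishes to order at least $J$ at $\zeta=1$. By (11),

$$|\mathcal Dg(\zeta)|\le\alpha e^{-\theta_1H/9}\max\{|\zeta|,e^{-\theta/2}\}^\nu\qquad\text{for }1/2\le|\zeta|\le e^{\theta/2}.\tag{12}$$

**Step 4: both models belong to the class.** Since $J\ge2$, the thinning of $\mathsf P$ has the same total mass and first moments as $\mathsf P'$. We divide both models by this mass, which is at least one. Their prevalences differ by at most $\phi\le\gamma$, so the prevalences of $\mathsf P$ are $\gamma$-accurate beliefs for both.

By Steps 2 and 3, $\mathsf P$ is smooth with an absolute constant. Thinning one coordinate maps a pair of neighbouring masses $(\mu_0,\mu_1)$ to $(\mu_0+\phi\mu_1,(1-\phi)\mu_1)$. As $\phi\le1/2$, this keeps the ratio in that coordinate bounded, and it preserves the bounds in every other coordinate. Both logits are bounded, so both models satisfy (A2) for an absolute $\delta_0$.

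**Step 5: the records are close.** Report the ones in the block at rate $\kappa=(1-\phi)/4\in[1/8,1/4]$ under $\mathsf P$, and at rate $1/4$ under $\mathsf P'$. Never report the zeros in the block. Observe all other variables fully.

The two laws of the record agree on $\{Y=0\}$. On $\{Y=1,a,b\}$, the generating functions of the observed block sum differ by $e^{\alpha a}\mathcal Dg(1+\kappa(t-1))$, divided by the total mass.

For $|t|=1$, put $\zeta=1+\kappa(t-1)$ and $x=|\zeta-1|$. Then $|\zeta|\ge1/2$ and $|\zeta|^2=1-(1-\kappa)x^2/\kappa$, so $|\zeta|\le e^{-x^2}$.

If $x>r_0$, then (12) gives $|\mathcal Dg|\le\alpha e^{-r_0^2\nu}$. If $x\le r_0$, we apply the Schwarz lemma to $\mathcal Dg/\zeta^\nu$ and get

$$|\mathcal Dg|\le\alpha e^{-\theta_1H/9}(x/r_0)^Je^{-\nu x^2}\le\alpha e^{-\theta_1H/9}\min\Big\{1,\Big(\frac{J}{r_0^2\nu}\Big)^{J/2}\Big\}.$$

Both bounds are at most $\alpha\exp(-H\log(e\nu/H)/C)$.

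Each of the $n+1$ coefficients in $t$ is bounded by the maximum on the unit circle, and $(n+1)\alpha\le2$. Given its sum, the observed block is uniform under both models. This proves (9). Distinguishing two laws with probability $2/3$ requires at least one third of the reciprocal of their total variation distance in samples, which completes the proof. □
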